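\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large A Short Regret Analysis of Minimalist Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimalist Thompson Sampling (MINTS) selects an arm according to the profile likelihood of its being optimal. Wang (2025) proved near-optimal regret bounds for MINTS on $1$-sub-Gaussian bandits, when the algorithm uses a Gaussian likelihood with standard deviation $\sigma>1$. We give a short, elementary proof of these bounds. It rests on one deterministic inequality, obtained by changing one coordinate of a candidate mean vector, and on one Gaussian integral. The proof also covers $\sigma=1$, where it gives the Lai--Robbins constant for the expected regret.
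\end{abstract}
\noindent{\bf Keywords:} Multi-armed bandit, Thompson sampling, profile likelihood, regret analysis.

\section{Introduction}

A randomized bandit algorithm has two jobs. It must stop playing arms that are clearly bad, and it must return to the best arm after that arm has had an unlucky start. Most of the effort in a regret analysis goes into the second.

The MINTS algorithm of \citet{Wan25} presents an extra obstacle. The weight of each arm is the value of a constrained likelihood maximization that involves all the arms. Wang's analysis sorts the pulls of a sub-optimal arm into three classes, and divides the last class into five more according to pull counts and empirical means. It then uses a three-part lemma on the constrained optima, the self-normalized martingale inequality of \citet{APS11}, and an exponential moment of the squared estimation error. The last tool requires the model variance $\sigma^2$ to exceed the variance proxy $1$ of the rewards.

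We show that one comparison can replace this case analysis. Consider any candidate mean vector under which a given sub-optimal arm is the best. If its largest coordinate is high, then it fits that arm's data poorly. If its largest coordinate is low, then \emph{all} its coordinates are low, and raising a single one puts the truly optimal arm on top. The likelihood changes by a factor that involves only the optimal arm's data. In both cases the other arms drop out, and we never need to locate a constrained maximizer.

\paragraph{Main contributions}
\begin{itemize}
\item (Proof) We prove both regret theorems of \citet{Wan25} in full. The argument never compares the pull counts or empirical means of two arms, and it uses no martingale inequality. Its only estimate on the rewards is the sub-Gaussian moment bound at a fixed sample size.
\item (Guarantees) The same argument allows every $\sigma\ge1$, with a constant proportional to $\sigma^2$. The earlier constant diverges as $\sigma\downarrow1$. At $\sigma=1$, we also obtain the optimal leading constant for Gaussian bandits.
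\end{itemize}

\paragraph{Related work}
The theorems we reprove are those in Section 6 of \citet{Wan25}. They reappear as Theorems 4.1 and 4.2 in \citet{Wan26}, with the same condition $\sigma>1$ and the same decomposition into cases. We know of no other proof. The later paper adds almost-sure asymptotics for $\sigma=1$, including results under mean constraints, which we do not treat.

Several of our ingredients are known. Charging the pulls of a sub-optimal arm to pulls of the optimal arm is the method of \citet{AGo17}, and Wang uses it too. General versions appear in \citet{KSV19} and \citet{BSH23}. The closest argument to ours is the analysis of Maillard sampling by \citet{BJu22}; see also \citet{QJZ23}. That algorithm has closed-form weights, and Bian and Jun split according to whether the largest empirical mean exceeds a fixed level. We make such a split on the candidate parameter, inside the supremum that defines the profile likelihood. Controlling a likelihood ratio by integrating over its parameter is the classical method of mixtures \citep{Rob70}. Our contribution is the comparison in Lemma~\ref{lem-comparison}, with two levels chosen so that this method gives a summable bound.

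\paragraph{Outline}
Section~\ref{sec-preliminaries} defines the problem and the algorithm. Section~\ref{sec-analysis} states the regret bounds, and Section~\ref{sec-discussion} discusses the scope of the argument. Appendix~\ref{sec-proofs} contains the complete proof.

\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$ and $\log_+z=\max\{\log z,0\}$. The indicator of an event $A$ is $\one(A)$.

\section{Preliminaries}\label{sec-preliminaries}

\subsection{Multi-armed bandits}

Arm $k\in[K]$ has a reward distribution $P_k$ with mean $\mu_k$. We label the arms so that $\mu_1=\max_k\mu_k$, with ties allowed, and set $\Delta_k=\mu_1-\mu_k$. In round $t$ the agent pulls an arm $x_t$ and observes a reward $y_t$ drawn from $P_{x_t}$. Let $\mathcal H_t$ be the $\sigma$-field generated by the first $t$ rounds, and $N_k(t)$ the number of pulls of Arm $k$ in those rounds. The regret is
\[
\mathcal R(T)=\sum_{t=1}^T\Delta_{x_t}=\sum_{k=1}^K\Delta_kN_k(T).
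\]

We use the standard construction in which each arm has its own i.i.d.\ sequence of rewards, drawn in advance and revealed one per pull \citep[Section 4.6]{LSz20}. Let $\xi_{k,n}$ be the average of the first $n$ rewards of Arm $k$. We set $\xi_{k,0}=\mu_k$, a convention that does not affect the algorithm.

\subsection{Minimalist Thompson Sampling}

MINTS models the rewards of Arm $k$ as $N(\theta_k,\sigma^2)$, where $\theta\in\RR^K$ is unknown. Up to a factor free of $\theta$, the likelihood after $t$ rounds is
\begin{equation}\label{eqn-likelihood}
L_t(\theta)=\prod_{k=1}^K\ell_{k,N_k(t)}(\theta_k),
\qquad\text{where}\qquad
\ell_{k,n}(z)=\exp\bigg(-\frac{n(z-\xi_{k,n})^2}{2\sigma^2}\bigg).
\end{equation}
Let $\Theta_j=\{\theta\in\RR^K:\theta_j=\max_k\theta_k\}$. The profile likelihood of Arm $j$, and its generalized posterior probability under the uniform prior, are
\begin{equation}\label{eqn-posterior}
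\bar L_t(j)=\sup_{\theta\in\Theta_j}L_t(\theta)
\qquad\text{and}\qquad
Q_t(j)=\frac{\bar L_t(j)}{\sum_{k=1}^K\bar L_t(k)}.
\end{equation}
For each $t\ge0$, the algorithm draws its next arm so that $\PP(x_{t+1}=j\mid\mathcal H_t)=Q_t(j)$.

\section{Regret analysis for multi-armed bandits}\label{sec-analysis}

The true rewards need not be Gaussian. We make the same assumption on them as \citet{Wan25}.

\begin{assumption}[Sub-Gaussian reward]\label{assumption-subg}
For all $k\in[K]$ and $s\in\RR$, we have $\EE_{y\sim P_k}e^{s(y-\mu_k)}\le e^{s^2/2}$.
\end{assumption}

For $\sigma>1$, the next statement gives Wang's main theorem. Its proof is in Section~\ref{sec-proof-main}.

\begin{theorem}[Regret bound]\label{thm-main}
Let Assumption~\ref{assumption-subg} hold, and run MINTS as in \eqref{eqn-likelihood}--\eqref{eqn-posterior} with $\sigma\ge1$. There is a universal constant $C$ such that for all $T\ge1$,
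\[
\EE[\mathcal R(T)]\le C\sigma^2\bigg(\min\bigg\{\sum_{j:\,\Delta_j>0}\frac{\log T}{\Delta_j},\ \sqrt{KT\log K}\bigg\}+\sum_{j=1}^K\Delta_j\bigg).
\]
\end{theorem}

As in \citet{Wan25}, both terms of the minimum come from one finer bound. We prove it in Section~\ref{sec-proof-refined}, with an explicit constant.

\begin{theorem}[Refined regret bound]\label{thm-refined}
In the setting of Theorem~\ref{thm-main},
\[
\EE[\mathcal R(T)]\le128\sigma^2\inf_{\delta\ge0}\bigg\{\sum_{j:\,\Delta_j>\delta}\bigg(\frac{\log(\max\{T\Delta_j^2,e\})}{\Delta_j}+\Delta_j\bigg)+T\max_{j:\,\Delta_j\le\delta}\Delta_j\bigg\}.
\]
\end{theorem}

\begin{remark}[Leading constant]
Divide the bound in Lemma~\ref{lem-pulls} by $\log T$, let $T\to\infty$, and then let $\varepsilon\downarrow0$. This gives
\[
\limsup_{T\to\infty}\frac{\EE[\mathcal R(T)]}{\log T}\le\sum_{j:\,\Delta_j>0}\frac{2\sigma^2}{\Delta_j}.
\]
For $\sigma=1$, it matches the lower bound of \citet{LRo85} for Gaussian rewards with unit variance. \citet[Theorem 4.4]{Wan26} obtained the same constant for the almost-sure limit of $\mathcal R(T)/\log T$.
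\end{remark}

\section{Discussion}\label{sec-discussion}

Our proof treats the algorithm and the noise separately. Lemma~\ref{lem-comparison} is deterministic and uses only the product form of the likelihood. Every estimate after it concerns one arm at a fixed sample size. This may help in analyzing MINTS with other one-parameter likelihoods.

Like the theorems it proves, the argument is for the unconstrained parameter space $\RR^K$. Under a Lipschitz or unimodality constraint, raising one coordinate can leave the feasible set. The sharp asymptotics of the expected regret under such constraints, a question raised by \citet{Wan26}, are not settled here.

\appendix

\section{Proofs of Section~\ref{sec-analysis}}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{thm-refined}}\label{sec-proof-refined}

The work lies in the following bound, proved in Section~\ref{sec-proof-pulls}. The steps from it to the two theorems are routine and follow \citet{Wan25}.

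\begin{lemma}\label{lem-pulls}
In the setting of Theorem~\ref{thm-main}, if $0<\varepsilon<\Delta_j/3$, then
\[
\EE N_j(T)\le\frac{2\sigma^2\log_+(T\varepsilon^2/\sigma^2)}{(\Delta_j-3\varepsilon)^2}+\frac{6\sigma^2}{\varepsilon^2}+2.
\]
\end{lemma}

Let $h(z)=z^{-1}\log(\max\{Tz^2,e\})$ and fix $\delta\ge0$. For an arm with $\Delta_j>\delta$, the choice $\varepsilon=\Delta_j/4$ gives
\[
\Delta_j\,\EE N_j(T)\le\frac{32\sigma^2\log_+(T\Delta_j^2)+96\sigma^2}{\Delta_j}+2\Delta_j\le128\sigma^2h(\Delta_j)+2\Delta_j.
\]
The other arms together contribute at most $T\max_{j:\,\Delta_j\le\delta}\Delta_j$ to the regret. Adding these bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm-main}}\label{sec-proof-main}

If $K=1$ or $T=1$, then $\mathcal R(T)\le\sum_j\Delta_j$. For $K,T\ge2$, we apply Theorem~\ref{thm-refined} twice.

Taking $\delta=0$ gives the first term of the minimum, because
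\[
h(z)\le\frac{1+\log T+z^2}{z}\le\frac{3\log T}{z}+z.
\]
For the second term, take $\delta=e\sqrt{K\log K/T}$. The function $h$ decreases on $[e/\sqrt T,\infty)$, and this interval contains $\delta$. Hence
\[
\sum_{j:\,\Delta_j>\delta}h(\Delta_j)+T\delta
\le\frac{K\log(e^2K\log K)}{\delta}+T\delta
\le\bigg(\frac5e+e\bigg)\sqrt{KT\log K},
\]
where we used $\log(e^2K\log K)\le2+2\log K\le5\log K$. \qed

\subsection{Proof of Lemma~\ref{lem-pulls}}\label{sec-proof-pulls}

\subsubsection{Preparations}

We may assume $\sigma=1$. Indeed, each $\Theta_k$ is a cone, so running MINTS with parameter $\sigma$ is the same as running it with parameter $1$ on the rewards divided by $\sigma$. These rewards still satisfy Assumption~\ref{assumption-subg}, and the general bound follows on replacing $(\Delta_j,\varepsilon)$ by $(\Delta_j/\sigma,\varepsilon/\sigma)$.

By Assumption~\ref{assumption-subg} and independence,
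\begin{equation}\label{eqn-mgf}
\EE e^{ns(\xi_{k,n}-\mu_k)}\le e^{ns^2/2},\qquad s\in\RR.
\end{equation}
Fix the two levels $u=\mu_1-\varepsilon$ and $v=\mu_1-2\varepsilon$. For $n\ge0$, define
\[
V_n=\sup_{z\ge v}\ell_{j,n}(z)
\qquad\text{and}\qquad
W_n=\sup_{z\le v}\frac{\ell_{1,n}(z)}{\ell_{1,n}(u)}.
\]
Thus $V_n$ measures how plausible a high mean is for Arm $j$ after $n$ pulls, and $W_n$ measures how plausible a low mean is for Arm $1$.

\subsubsection{Bounding $Q_t(j)$}

\begin{lemma}\label{lem-comparison}
For every $t\ge0$, we have $Q_t(j)\le V_{N_j(t)}+Q_t(1)\,W_{N_1(t)}$.
\end{lemma}

\begin{proof}
Take any $\theta\in\Theta_j$. If $\theta_j\ge v$, then $L_t(\theta)\le V_{N_j(t)}$, since every factor in \eqref{eqn-likelihood} is at most $1$. If $\theta_j<v$, then all coordinates of $\theta$ are below $v$. In that case $\theta'=(u,\theta_2,\dots,\theta_K)$ lies in $\Theta_1$, and
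\[
L_t(\theta)=L_t(\theta')\,\frac{\ell_{1,N_1(t)}(\theta_1)}{\ell_{1,N_1(t)}(u)}\le\bar L_t(1)\,W_{N_1(t)}.
\]
Therefore $\bar L_t(j)\le V_{N_j(t)}+\bar L_t(1)W_{N_1(t)}$. Now divide by $\sum_k\bar L_t(k)$. This sum is at least $1$, because $L_t$ equals $1$ at the vector of empirical means, which lies in some $\Theta_k$.
\end{proof}

\subsubsection{Bounding $W_n$}

\begin{lemma}\label{lem-summable}
We have $\sum_{n\ge0}\EE W_n\le1+3/\varepsilon^2$.
\end{lemma}

\begin{proof}
Clearly $W_0=1$. Fix $n\ge1$ and let $b=u-\xi_{1,n}$. Then $W_n=\sup_{s\ge\varepsilon}g(s)$, where
\[
g(s)=\frac{\ell_{1,n}(u-s)}{\ell_{1,n}(u)}=e^{nsb-ns^2/2}=g(b)\,e^{-n(s-b)^2/2}.
\]
If $b\le\varepsilon$, then $W_n=g(\varepsilon)$. If $b>\varepsilon$, then $W_n=g(b)$ and $\int_\varepsilon^\infty g\ge\int_b^\infty g=W_n\sqrt{\pi/(2n)}$. In either case,
\[
W_n\le g(\varepsilon)+\sqrt n\int_\varepsilon^\infty g(s)\,\mathrm ds.
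\]
Since $b=(\mu_1-\xi_{1,n})-\varepsilon$, the bound \eqref{eqn-mgf} gives $\EE g(s)\le e^{-ns\varepsilon}$. By Tonelli's theorem,
\[
\EE W_n\le e^{-n\varepsilon^2}\bigg(1+\frac1{\sqrt{n\varepsilon^2}}\bigg).
\]
The right-hand side decreases in $n$, so its sum over $n\ge1$ is at most
\[
\frac1{\varepsilon^2}\int_0^\infty e^{-z}(1+z^{-1/2})\,\mathrm dz=\frac{1+\sqrt\pi}{\varepsilon^2}\le\frac3{\varepsilon^2}.\qedhere
\]
\end{proof}

\subsubsection{Final steps}

Suppose that, for each $n\ge0$, $a_n$ is a nonnegative function of $\xi_{k,n}$. Then $a_{N_k(t)}$ is $\mathcal H_t$-measurable. As each pull of Arm $k$ raises its count by one,
\begin{equation}\label{eqn-counting}
\EE\sum_{t=0}^{T-1}Q_t(k)\,a_{N_k(t)}
=\EE\sum_{t=0}^{T-1}\one(x_{t+1}=k)\,a_{N_k(t)}
\le\sum_{n\ge0}\EE a_n.
\end{equation}
Let $\eta=1/(T\varepsilon^2)$. Lemma~\ref{lem-comparison} implies
\[
Q_t(j)\le Q_t(j)\,\one(V_{N_j(t)}>\eta)+\eta+Q_t(1)\,W_{N_1(t)}.
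\]
Sum over $0\le t<T$, take expectations, and apply \eqref{eqn-counting} to Arms $j$ and $1$. We get
\begin{equation}\label{eqn-three-terms}
\EE N_j(T)\le\sum_{n\ge0}\PP(V_n>\eta)+\frac1{\varepsilon^2}+\sum_{n\ge0}\EE W_n.
\end{equation}

Set $m=2\log_+(T\varepsilon^2)/(\Delta_j-3\varepsilon)^2$. If $n\ge m$ and $\xi_{j,n}\le\mu_j+\varepsilon$, then $v-\xi_{j,n}\ge\Delta_j-3\varepsilon>0$, and so $V_n\le e^{-m(\Delta_j-3\varepsilon)^2/2}\le\eta$. By Markov's inequality and \eqref{eqn-mgf} with $s=\varepsilon$,
\[
\sum_{n\ge0}\PP(V_n>\eta)
\le\lceil m\rceil+\sum_{n\ge1}\PP(\xi_{j,n}>\mu_j+\varepsilon)
\le\lceil m\rceil+\sum_{n\ge1}e^{-n\varepsilon^2/2}
\le m+1+\frac2{\varepsilon^2}.
\]
Substituting this and Lemma~\ref{lem-summable} into \eqref{eqn-three-terms} yields $\EE N_j(T)\le m+6/\varepsilon^2+2$, which proves Lemma~\ref{lem-pulls}. \qed

\end{document}
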